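# Near-Optimal Communication Complexity of Optimal Solution Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ clients that use stochastic gradients to minimize a smooth convex outer loss over the minimizers of a smooth convex inner loss. In each round, $S$ random clients participate and each makes $K$ oracle calls. Ebrahimi, Qiu, Cui and Yousefian proved that $\mathcal O(\epsilon^{-4})$ rounds suffice, and $\mathcal O(\epsilon^{-3})$ for a strongly convex outer loss. We reduce both bounds to $\tilde{\mathcal O}\big(N/S+(1+\sqrt N/S)\epsilon^{-1/2}+\epsilon^{-2}/(KS)\big)$, with no dependence on heterogeneity. We also improve their rates under weak sharpness. We then prove lower bounds that allow arbitrary local computation and arbitrary messages of polynomial length. In high dimension, the bounds match up to logarithmic factors in $\epsilon$, $K$, $S$ and $N$. The one exception is the participation factor under quadratic growth with condition number below $N$.

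## 1 Introduction

The subject of this paper is the federated solution selection problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad x\in X_h^*:=\arg\min_{y\in\mathbb R^n} h(y),\qquad h:=\frac1N\sum_{i=1}^N h_i. \tag{1}$$

Client $i$ can sample gradients of the smooth convex functions $f_i$ and $h_i$. The problem arises when a training loss $h$ has many minimizers and a second criterion $f$ must decide among them.

Let $f^*$ be the optimal value of (1), and let $h^*=\min h$. An output $\hat x$ has *one-sided* accuracy $\epsilon$ if $\mathbb E f(\hat x)-f^*\le\epsilon$ and $\mathbb E h(\hat x)-h^*\le\epsilon$. Since $\hat x$ may be infeasible, $f(\hat x)$ can lie far below $f^*$. The accuracy is *two-sided* if also $\mathbb E|f(\hat x)-f^*|\le\epsilon$.

**Our contributions.** We replace the bounds of Ebrahimi et al. [1, Theorems 1 and 2] by those in Table 1.

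First, one algorithm attains all the upper bounds (Theorem 1). It solves logarithmically many regularized problems, estimates their inner residuals from gradients alone, and mixes two of the solutions. Every rate in the table improves already for $K=1$. For large $K$, the one-sided convex exponent falls from $4$ to $1/2$.

Second, we prove matching lower bounds (Theorem 2). They assume nothing about the form of the updates. The first term of each bound is necessary even when clients know their own functions exactly.

**Table 1.** Communication rounds for (1) as $\epsilon\to0$, up to logarithmic factors. Here $\Lambda=1+\sqrt N/S$. For $\kappa=2$, the lower bound has $\min\{N,L_h/\alpha\}$ in place of $N$.

| Accuracy | $f$ | Weak sharpness | Upper bound in [1] | Upper and lower bound here |
|---|---|---|---|---|
| one-sided | convex | none, or order $\kappa$ | $\epsilon^{-4}$ | $\Lambda\epsilon^{-1/2}+\epsilon^{-2}/(KS)$ |
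| one-sided | str. convex | none | $\epsilon^{-3}$ | $\Lambda\epsilon^{-1/2}+\epsilon^{-2}/(KS)$ |
| one-sided | str. convex | order $\kappa$ | $\epsilon^{-3}$ | $\Lambda\epsilon^{-(\kappa-1)/(2\kappa)}+\epsilon^{-(2\kappa-1)/\kappa}/(KS)$ |
| two-sided | convex | order $\kappa$ | $\epsilon^{-4\kappa}$ | $\Lambda\epsilon^{-\kappa/2}+\epsilon^{-2\kappa}/(KS)$ |
| two-sided | str. convex | order $\kappa$ | $\epsilon^{-3\kappa}$ | $\Lambda\epsilon^{-(\kappa-1)/2}+\epsilon^{-(2\kappa-1)}/(KS)$ |
| two-sided | either | none | asymptotic | no dimension-free bound exists |

Retuning the parameters of [1] for a known $\kappa$ gives the two-sided exponents $2\kappa+2$ and $2\kappa+1$. These also exceed ours.

**Related work.** For centralized problems with exact gradients and function values, the one-sided rate $\tilde{\mathcal O}(\epsilon^{-1/2})$ was obtained in [2, 3]. Zhang et al. [3] also rule out two-sided guarantees for zero-respecting methods without sharpness, and they pose the stochastic case as an open question. Under sharpness, the exponents $\kappa/2$ and $(\kappa-1)/2$ appear as centralized deterministic upper bounds in [4], and $(\kappa-1)/(2\kappa)$ appears in [5]. Cao et al. [6] obtain $\tilde{\mathcal O}(\epsilon^{-2})$ centralized samples from a stronger oracle, which also returns function values. None of [2–6] treats client sampling or communication.

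For single-level problems, Arjevani and Shamir [7] prove round lower bounds under a span assumption, and the factor $\sqrt N$ is familiar from finite sums [8]. Lower bounds for the two levels taken separately cannot give Theorem 2. In our hard instances $f$ is public, and for $\kappa=2$ the function $h$ can be minimized at a linear rate.

We borrow several tools. Our inner solver is loopless Katyusha [9, 10] with noisy control variates, as in [11, 12]. Pointer jumping and round elimination come from [13, 14], and round elimination was applied to linear programming in [15]. Large nearly orthogonal families are used in [16]. Median amplification and hidden sign vectors go back to [17], and rarely informative oracles are used in [18]. What we add is the gradient-only selection rule, and two constructions that hide a bit in $f^*$ while preserving weak sharpness.

**Notation.** Norms are Euclidean unless marked otherwise. We write $\Pi_X$ for projection onto $X$, $\mathbb B$ for the unit ball, $[M]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. A positive number divided by $0$ is $\infty$. The initial model is $0$.

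## 2 Proposed algorithms

A *protocol* proceeds in rounds. Once the server decides to hold a round, a uniformly random set $\mathcal S$ of $S$ clients is drawn, independently of the past. The server sends them messages. Each of them calls each of its two oracles at most $K$ times, computes arbitrarily, and replies. Clients may keep state, and the server produces the output. We write $\mathcal R$ for the worst-case expected number of rounds.

A *sweep* at $x$ repeats rounds until every client has been drawn. At its first appearance, each client reports an average of $K$ stochastic gradients at $x$. A sweep lasts more than $t$ rounds with probability at most $Ne^{-tS/N}$. Its expected length is therefore at most $(N/S)(2+\ln N)$.

The constants used below are those of Assumptions 1–3 in Section 3. All iterates lie in $B:=D\mathbb B$. For tolerances $\epsilon_f,\epsilon_h>0$, define

$$\delta=\min\Big\{2D,\ \frac G\mu,\ \Big(\frac{\epsilon_h}{\alpha}\Big)^{1/\kappa}\Big\}. \tag{2}$$

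The last entry is included only if Assumption 3 holds and $\epsilon_h\le\alpha r_0^\kappa$. Set

$$\Delta_f^2=\min\Big\{D^2,\frac{\epsilon_f}\mu\Big\},\qquad \Delta_h^2=\min\Big\{D^2,\frac{\epsilon_f+G\delta}\mu\Big\},$$

$$\chi=\frac{L_f\Delta_f^2}{\epsilon_f}+\frac{L_h\Delta_h^2}{\epsilon_h},\qquad \nu=\frac{\sigma_f^2\Delta_f^2}{\epsilon_f^2}+\frac{\sigma_h^2\Delta_h^2}{\epsilon_h^2},\qquad \Gamma=2+\frac{2GD}{\epsilon_f}+4D^2\Big(\frac{L_f}{\epsilon_f}+\frac{L_h}{\epsilon_h}\Big).$$

The symbol $\tilde{\mathcal O}$ hides powers of $\ln(N\Gamma)$.

### 2.1 Solving the regularized problems

Put $F=(f-f^*)/\epsilon_f$ and $H=(h-h^*)/\epsilon_h$. Only their gradients are used, so $f^*$ and $h^*$ need not be known. Let $V=1+G\delta/\epsilon_f$ and $J=\lceil\log_2(2V)\rceil$. For $0\le j\le J$, define

$$\eta_j=2^{-j},\qquad \Phi_j(x)=H(x)+\eta_jF(x)+\frac{\|x\|^2}{2D^2},\qquad m_j=\frac1{D^2}+\frac{\eta_j\mu}{\epsilon_f}.$$

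Up to a constant, $\Phi_j=\frac1N\sum_i\phi_i+\frac{m_j}2\|\cdot\|^2$, where $\phi_i=h_i/\epsilon_h+\eta_j(f_i-\frac\mu2\|\cdot\|^2)/\epsilon_f$. Each $\phi_i$ is convex and $L$-smooth, and has an oracle of variance at most $\sigma^2$, where

$$L=\frac{L_h}{\epsilon_h}+\frac{\eta_jL_f}{\epsilon_f},\qquad \sigma^2=\frac{2\sigma_h^2}{\epsilon_h^2}+\frac{2\eta_j^2\sigma_f^2}{\epsilon_f^2}.$$

Let $\hat g_i(x)$ denote a fresh average of $K$ stochastic gradients of $\phi_i$ at $x$.

**Algorithm 1** (solver for $\Phi_j$, with $m=m_j$).

1. Set $A=1+N/S^2$ and $T=\max\{4N/S,\ \sqrt{8AL/m},\ 48\sigma^2/(mKS)\}$. Set $a=A/T$, $b=1/(2S)$, $\lambda=mT$ and $\omega=(b+a/2)N/S$.
2. Set $y=z=w=0$. Perform a sweep at $w$. Client $i$ stores $v_i=\hat g_i(w)$, and the server stores the mean $\bar v$.
3. Repeat $\lceil2T\ln(32\Gamma)\rceil$ times:
   - Set $x=az+bw+(1-a-b)y$.
   - In one round, obtain $g=\bar v+\frac1S\sum_{i\in\mathcal S}(\hat g_i(x)-v_i)$.
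   - Set $z^+=\Pi_B[(\lambda z-g)/(\lambda+m)]$ and $y^+=x+a(z^+-z)$.
   - With probability $S/N$, set $w^+=y$ and renew all $v_i$ and $\bar v$ by a sweep at $w^+$. Otherwise set $w^+=w$.
   - Replace $(y,z,w)$ by $(y^+,z^+,w^+)$.
4. Return $(y+\omega w)/(1+\omega)$.

### 2.2 Selecting the solution

Let $q$ be the least integer $q\ge10$ with $2^q\ge(q+1)^3\Gamma$. Since $V\le\Gamma$, we have $J\le q$. We use two subroutines.

*Slope estimate.* Let $\Psi$ be $H$ or some $\Phi_j$. To estimate $\frac{d}{dt}\Psi(x+t(y-x))$, perform $8q+1$ batches of $1+\lceil32q^2\nu/(NK)\rceil$ sweeps at $x+t(y-x)$. Average the gradient estimates within each batch, take inner products with $y-x$, and return the median.

*Merging $x$ and $y$ for $\Phi_j$.* Start from the parameter interval $[0,1]$ and bisect $q$ times. Keep the left half if the estimated slope at the midpoint is positive, and the right half otherwise. Return the point at the middle of the final interval.

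**Algorithm 2** (selection by mixing).

1. For $j=0,\dots,J$, run Algorithm 1 independently $q$ times. Merge the outputs one after another to obtain $x_j$.
2. For $j<J$, let $\psi_j(t)=H(x_J+t(x_j-x_J))$. Using slope estimates $\hat\psi_j'$, set $U_j=\sum_{l=1}^q2^{-l}\,\hat\psi_j'(1-2^{-l})$. Set $U_J=0$.
3. Let $j$ be the first index with $U_j\le48$. If $j=0$, return $\hat x=x_0$. Otherwise return $\hat x=\tau x_{j-1}+(1-\tau)x_j$, where $\tau=36/U_{j-1}$.

An error of order one in $\Phi_j$ permits an error of order $1/\eta_j$ in $F$. This amplification is one source of loss in [1]. Step 3 cancels it using $x_{j-1}$, whose large inner residual forces its outer value below $f^*$.

## 3 Main results

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L_f$-smooth, with $0\le\mu\le L_f$. Each $h_i$ is convex and $L_h$-smooth. Problem (1) has a solution $x^*$ with $\|x^*\|\le D$ and $\|\nabla f(x^*)\|\le G$. The constants $L_f,L_h,D,G$ are positive.

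**Assumption 2.** Every oracle call uses fresh randomness. It returns an unbiased estimate of $\nabla f_i(x)$ or $\nabla h_i(x)$, with variance at most $\sigma_f^2$ or $\sigma_h^2$, respectively.

**Assumption 3** (weak sharpness; optional). For some $\alpha>0$ and $r_0\in(0,\infty]$, we have $h(x)-h^*\ge\alpha\operatorname{dist}(x,X_h^*)^\kappa$ whenever $\operatorname{dist}(x,X_h^*)\le r_0$.

**Remark 1.** Smoothness gives $h(x)-h^*\le\frac{L_h}2\operatorname{dist}(x,X_h^*)^2$. Unless $h$ is constant, Assumption 3 therefore forces $\kappa\ge2$ and $\alpha r_0^{\kappa-2}\le L_h/2$, where $r_0^0=1$. For this reason we omit the case $\kappa=1$ of [1] and allow a finite $r_0$.

### 3.1 Upper bound

**Theorem 1.** Let Assumptions 1 and 2 hold. Run Algorithm 2 with tolerances $(\epsilon_f/200,\epsilon_h/200)$. Then

$$\mathcal R=\tilde{\mathcal O}\left(\frac NS+\Big(1+\frac{\sqrt N}S\Big)\sqrt\chi+\frac{\nu}{KS}\right), \tag{3}$$

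and the output satisfies the following.

(i) $\mathbb Ef(\hat x)-f^*\le\epsilon_f$ and $\mathbb Eh(\hat x)-h^*\le\epsilon_h$.

(ii) $\mathbb E|f(\hat x)-f^*|\le\epsilon_f+4G\delta$.

(iii) If $\mu>0$, then $\mathbb E\|\hat x-x^*\|^2\le4(\epsilon_f+2G\delta)/\mu$.

**Remark 2.** The algorithm uses more problem constants than the method of [1]. If $D,G,L_f,L_h,\sigma_f,\sigma_h$ or $1/\alpha$ is unknown, one can substitute $\ln(1/\epsilon)$ for it. The rates of Table 1 then hold for all sufficiently small $\epsilon$.

**Remark 3.** There is also a bound that does not involve $N$. Suppose that $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta_f^2$ on $B$, and likewise for $h$. Treat the average over $\mathcal S$ as one oracle call of a single client. Theorem 1 then gives $\tilde{\mathcal O}(1+\sqrt\chi+\nu'/S)$ rounds, where $\nu'$ is $\nu$ with each $\sigma_\bullet^2$ replaced by $\zeta_\bullet^2+\sigma_\bullet^2/K$.

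### 3.2 Lower bounds

**Theorem 2.** For each $\kappa\ge2$ there is $c>0$ with the following property. Given $\delta>0$, put

$$\epsilon_h=\alpha\delta^\kappa,\qquad \Delta^2=\min\Big\{D^2,\frac{G\delta}\mu\Big\},\qquad \chi_h=\frac{L_h\Delta^2}{\epsilon_h},\qquad \nu_h=\frac{\sigma_h^2\Delta^2}{\epsilon_h^2}.$$

Assume that $N\ge2$, $\alpha r_0^{\kappa-2}\le cL_h$ and $\delta\le c\min\{r_0,\Delta\}$. Suppose that a protocol satisfies

$$\mathbb E|f(\hat x)-f^*|\le5G\delta \tag{4}$$

on every instance in $\mathbb R^n$ obeying Assumptions 1–3. This holds, in particular, if it meets Theorem 1(i) with $\epsilon_f\le G\delta$.

[Case i] If each reply consists of $\beta\ge1$ bits and $n\ge c^{-1}\chi_h^{5/2}\ln(\chi_hN\beta)$, then

$$\mathcal R\ge c\Big(1+\frac{\sqrt{N_0}}S\Big)\sqrt{\chi_h},\qquad N_0=\min\Big\{N,\frac{L_h}{\alpha\delta^{\kappa-2}}\Big\}.$$

This remains true when every client knows its own functions exactly.

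[Case ii] If $\epsilon_h/\delta\le c\sigma_h$, $\ln\nu_h\le c\Delta^2/\delta^2$ and $n\ge\Delta^2/\delta^2$, then

$$\mathcal R\ge\frac{c\,\nu_h}{KS\ln\nu_h}.$$

This remains true for messages of unlimited length.

**Corollary 1.** Fix $N\ge2$ and the problem constants, with $\sigma_h>0$. Under sharpness, let $\alpha r_0^{\kappa-2}\le cL_h$. Then Table 1 holds for all sufficiently small $\epsilon$, uniformly in $K$ and $S$, with constant factors independent of $N$. The lower bounds hold for all sufficiently large $n$, even with replies of $\lfloor e^{\sqrt n}\rfloor$ bits.

## 4 Convergence analysis

### 4.1 Upper bound

We first bound how far $f$ can fall below $f^*$.

**Lemma 1.** Let $\delta$ be any one of the entries in (2). For $x\in B$,

$$f(x)-f^*\ge\tfrac\mu4\|x-x^*\|^2-G\delta\,(1+H(x)). \tag{5}$$

For the third entry, (5) holds on all of $\mathbb R^n$.

*Proof.* Let $x'=\Pi_{X_h^*}[x]$ and $t=\|x-x'\|\le\|x-x^*\|$. Optimality of $x^*$ gives $\langle\nabla f(x^*),x'-x^*\rangle\ge0$. Hence $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2-Gt$.

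For the first entry, use $t\le2D$. For the second, use $Gt\le G^2/\mu+\mu t^2/4$. For the third, only the case $t>\delta$ needs proof. Apply sharpness to the point of $[x',x]$ at distance $\delta$ from $x'$. Convexity gives $\epsilon_h\le(\delta/t)(h(x)-h^*)$, that is, $t\le\delta H(x)$. ∎

We record two consequences of the definitions. Since $1/(4V)<\eta_J\le1/(2V)$, we have $1/m_j\le4\Delta_h^2$ and $\eta_j/m_j\le\Delta_f^2$. Therefore

$$L/m_j\le4\chi,\qquad \sigma^2/m_j\le8\nu,\qquad \sigma_h^2/(\epsilon_h^2m_J)\le4\nu. \tag{6}$$

Next, by smoothness and $\nabla h(x^*)=0$, the gradients of $F$, $H$ and $\Phi_j$ have norm at most $\Gamma/(2D)$ on $B$. Each of these functions thus varies by at most $\Gamma$ on $B$.

**Proposition 1.** Algorithm 1 returns $x\in B$ with $\mathbb E\Phi_j(x)\le\min_B\Phi_j+\frac12$. Its expected number of rounds is bounded by (3).

The proof is in Appendix A. The next lemma turns this into a high-probability statement.

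**Lemma 2.** Write $F_j=F(x_j)$ and $H_j=H(x_j)$. With probability at least $1-1/\Gamma$, every $j\le J$ satisfies

$$H_j+\eta_jF_j\le3, \tag{7}$$

$$\tfrac12H_j-9\le U_j\le3H_j+15. \tag{8}$$

*Proof.* Call a slope estimate on $[x,y]$ *accurate* if its error is at most $\sqrt m\,\|y-x\|/q$. Here $m=m_j$ for $\Phi_j$, and $m=m_J$ for $H$.

By (6), each batch average has variance at most $m/(4q^2)$. By Chebyshev's inequality, a batch is inaccurate with probability at most $1/4$. By Hoeffding's inequality, the median is inaccurate with conditional probability at most $2^{-q}$. There are at most $(J+1)q^2$ slope estimates.

By Markov's inequality, each run of Algorithm 1 has gap at most $1$ with probability at least $1/2$. Thus, outside an event of probability $(q+1)(q^2+1)2^{-q}\le1/\Gamma$, all slope estimates are accurate and each $j$ has such a run. We assume this from now on.

*Proof of (7).* Consider one merge. Put $\psi(t)=\Phi_j(x+t(y-x))$ and $s=\sqrt{m_j}\,\|y-x\|$. Let $t_0$ be a bisection midpoint, and let $t$ lie in the discarded half. Accuracy and strong convexity give

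$$\psi(t)\ge\psi(t_0)-\frac{s|t-t_0|}q+\frac{s^2|t-t_0|^2}2\ge\psi(t_0)-\frac1{2q^2}.$$

So each bisection raises the minimum over the retained interval by at most $1/(2q^2)$. The merged value exceeds $\min\{\psi(0),\psi(1)\}$ by at most $1/(2q)+2^{-q}\Gamma\le3/(2q)$. After $q-1$ merges,

$$\Phi_j(x_j)\le\min_B\Phi_j+\tfrac52\le\Phi_j(x^*)+\tfrac52\le3.$$

*Proof of (8).* Multiply (5) by $\eta_J/\epsilon_f$ to get

$$\eta_JF_j\ge\frac{\eta_J\mu}{4\epsilon_f}\|x_j-x^*\|^2-\frac{1+H_j}2. \tag{9}$$

For $j=J$, (7) and (9) give $H_J\le7$, which settles (8) for $j=J$.

For every $j$, (7) gives $\eta_JF_j\le3$. Together with (9) and $\|x_j-x^*\|\le2D$, this yields $m_J\|x_j-x^*\|^2\le18+2H_j$. Hence $m_J\|x_j-x_J\|^2\le100+4H_j$.

Let $t_l=1-2^{-l}$ and $U_j^\circ=\sum_{l=1}^q2^{-l}\psi_j'(t_l)$. Since $q\ge10$,

$$|U_j-U_j^\circ|\le\sqrt{1+H_j/25}\le1+H_j/50.$$

Convexity gives

$$\psi_j(t_l)-\psi_j(t_{l-1})\le2^{-l}\psi_j'(t_l)\le2\big(\psi_j(t_{l+1})-\psi_j(t_l)\big).$$

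Sum over $l$, and use $\psi_j(0)\le7$, $\psi_j(t_q)\ge H_j-1$ and $0\le\psi_j\le\max\{7,H_j\}$. We obtain $H_j-8\le U_j^\circ\le2H_j+14$, and (8) follows. ∎

**Proof of Theorem 1.** Dividing the tolerances by $200$ increases $\chi$, $\nu$ and $\Gamma$ by at most constant factors. For (i), it therefore suffices to run the algorithm with $(\epsilon_f,\epsilon_h)$ and show that $\mathbb EF(\hat x)$ and $\mathbb EH(\hat x)$ are at most $200$.

Assume (7) and (8), and let $j$ be the selected index. Then $H_j\le114$. If $j=0$, then also $F(\hat x)\le3$.

If $j>0$, put $U=U_{j-1}>48$. By (8), $H_{j-1}-3\ge(U-24)/3\ge U/6$. By (7),

$$F_{j-1}\le-\frac U{6\eta_{j-1}},\qquad F_j\le\frac6{\eta_{j-1}}.$$

With $\tau=36/U$, convexity gives

$$F(\hat x)\le0,\qquad H(\hat x)\le\tau(2U+18)+114(1-\tau)\le186.$$

On the exceptional event, $F(\hat x)$ and $H(\hat x)$ are at most $\Gamma$. Hence $\mathbb EF(\hat x)\le4$ and $\mathbb EH(\hat x)\le187$, which proves (i).

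By (5), $|f-f^*|\le f-f^*+2G\delta(1+H)$. Taking expectations and using (i) proves (ii). Taking expectations in (5) itself proves (iii).

Finally, there are $\mathcal O(q^2)$ calls of Algorithm 1 and $\mathcal O(q^3)$ slope estimates. Each estimate takes $\tilde{\mathcal O}(N/S+\nu/(KS))$ rounds in expectation. This proves (3). ∎

**Remark 4** (finite messages). The algorithm fits the bit model of Theorem 2. Round each stochastic gradient of $f_i/\epsilon_f$ and $h_i/\epsilon_h$, without bias, to a grid of mesh $1/(D\sqrt n)$. This increases $\nu$ by at most $1$. A reply is then described by $2n$ integers. Their second moments are polynomially bounded in the parameters and in $\max_i(\|\nabla f_i(0)\|+\|\nabla h_i(0)\|)$. By Chebyshev's inequality, logarithmically many bits per integer make the total overflow probability at most $1/\Gamma$. Returning $0$ on overflow adds at most $1$ to the bounds $4$ and $187$ above.

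### 4.2 Lower bounds

The sentence following (4) is a consequence of Lemma 1 on $\mathbb R^n$, exactly as in the proof of Theorem 1(ii).

Write points as $z=(x,s)\in\mathbb R^{n-1}\times\mathbb R$, and set $d=2000\delta$. For small $c$, we have $d\le\Delta/16$ and $3d\le r_0$. Constants implicit in $\asymp$ depend only on $\kappa$. Every client receives the public outer function

$$f(z)=\tfrac G2s+\tfrac\mu2\|z\|^2.$$

If $\mu=0$, one may add $\frac{L_f}2(-s-\Delta)_+^2$. This makes $f$ bounded below, as [1] requires, and affects nothing that follows.

Say that $h$ *encodes* the bit $\theta$ if it satisfies Assumption 3, $X_h^*\subset\Delta\mathbb B$, and

$$\min_{X_h^*}s\le0\ \text{ when }\theta=1,\qquad \min_{X_h^*}s\ge d/8\ \text{ when }\theta=0.$$

**Lemma 3.** Suppose that the $h_i$ are convex and $L_h$-smooth, their oracles obey Assumption 2, and $h$ encodes $\theta$. Then a protocol satisfying (4) determines $\theta$ with probability at least $0.9$.

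*Proof.* On $\Delta\mathbb B$ we have $\|\nabla f\|\le G/2+G\delta/\Delta\le G$, so Assumption 1 holds. If $\theta=1$, then $f^*\le\mu\Delta^2/2\le G\delta/2$. If $\theta=0$, then $f^*\ge Gd/16=125G\delta$. By Markov's inequality, $|f(\hat x)-f^*|\le50G\delta$ with probability at least $0.9$. So it suffices to compare $f(\hat x)$ with $60G\delta$. ∎

For Case i we encode the following game, with parameters $r$ and $M$. For every word $v\in[M]^{2t}$ with $0\le t<r$, player $a\in\{0,1\}$ holds a letter $\pi_a(v)\in[M]$. Player 0 also holds a bit $\vartheta(w)$ for every $w\in[M]^{2r}$. All entries are independent and uniform. Starting from the empty word, append $(\pi_0(v),\pi_1(v))$ to the current word $v$, and do this $r$ times. Call the result $w^*$. The answer is $\theta=\vartheta(w^*)$.

**Lemma 4.** Suppose that both players simultaneously broadcast $\beta'$ bits in each of $r$ rounds. Any guess based on the transcript and public randomness equals $\theta$ with probability at most $\frac12+r\sqrt{\beta'/M}$.

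Appendix B gives the standard round elimination proof.

**Proof of Theorem 2, Case i.**

*Parameters.* Let $g$ be an integer with

$$g_0:=\big\lceil2048N\alpha(2d)^{\kappa-2}/L_h\big\rceil\le g\le\lfloor N/2\rfloor.$$

This range is nonempty for small $c$, and $N/g_0\asymp N_0$. Put

$$\rho^2=\frac{8N\alpha(2d)^\kappa}{gL_h},\qquad r=\Big\lfloor\frac\Delta{128\rho}\Big\rfloor,\qquad k=2r,\qquad M=16r^2N\beta.$$

Then $\rho\le d/8$, $r\ge1$ and $r\asymp\sqrt{g\chi_h/N}$.

Assign a unit vector $u_v\in\mathbb R^{n-1}$ to every nonempty word $v$ of length at most $k$, so that $|\langle u_v,u_{v'}\rangle|\le1/(8k^2)$ for $v\ne v'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this in dimension $\mathcal O(k^5\ln M)$. The hypothesis on $n$ provides this dimension.

*The instance.* For $w\in[M]^k$, let $w_{\le j}$ be its prefix of length $j$, and set

$$x_w=\frac\Delta{4\sqrt k}\sum_{j=1}^ku_{w_{\le j}},\qquad Q=\operatorname{conv}\{x_w:w\in[M]^k\}\subset\tfrac\Delta2\mathbb B.$$

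Player $a$ *rejects* $w$ if $w_{2t+1+a}\ne\pi_a(w_{\le2t})$ for some $t<r$. Player 0 also rejects $w$ if $\vartheta(w)=0$. Let $R_a(w)\in\{0,1\}$ indicate rejection, and put $R_2\equiv0$. For $a=0,1,2$, define

$$P_a=\operatorname{conv}\{(x_w,s):w\in[M]^k,\ dR_a(w)\le s\le d\},\qquad C_a=P_a+\rho\mathbb B.$$

Give $g$ clients type 0, another $g$ clients type 1, and the rest type 2. A client of type $a$ has $h_i=\frac{L_h}2\operatorname{dist}(\cdot,C_a)^2$, which is convex and $L_h$-smooth. For $a=0,1$ this function depends only on the input of player $a$. For $a=2$ it is public.

Both $C_0$ and $C_1$ contain $(Q\times\{d\})+\rho\mathbb B$, and both lie in $C_2\subset\Delta\mathbb B$. Hence $h^*=0$ and $X_h^*=C:=C_0\cap C_1$.

*Sharpness.* Let $0<t=\operatorname{dist}(z,C)\le r_0$. Every point of $C_2$ is within distance $d$ of $C$. So if $t\ge2d$, then

$$h(z)\ge\tfrac{L_h}2\operatorname{dist}(z,C_2)^2\ge L_ht^2/8\ge\alpha t^\kappa.$$

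For $t<2d$ we use the interior-point argument of [19]. Some $o\in Q\times\{d\}$ has $\|z-o\|\le4d$. Let $e=\max_{a=0,1}\operatorname{dist}(z,C_a)$ and $z_a=\Pi_{C_a}[z]$. For $a=0,1$, the point $o+\rho(z-z_a)/e$ lies in $C_a$, and so

$$\frac{\rho z+eo}{\rho+e}=\frac{\rho z_a+e\big(o+\rho(z-z_a)/e\big)}{\rho+e}\in C_a.$$

This point therefore lies in $C$, which gives $t\le4de/\rho$. It follows that

$$h(z)\ge\frac{gL_h}{2N}e^2\ge\frac{gL_h\rho^2t^2}{32Nd^2}=\alpha(2d)^{\kappa-2}t^2\ge\alpha t^\kappa.$$

*Encoding.* If $\theta=1$, neither player rejects $w^*$, so $(x_{w^*},0)\in C$.

Suppose that $\theta=0$. The linear functional

$$\ell(x)=\frac{4\sqrt k}\Delta\sum_{j=1}^k(-1)^{j+1}\langle u_{w^*_{\le j}},x\rangle$$

has norm at most $8k/\Delta$. Consider the longest common prefix of a word $w$ and $w^*$.

- If its length is even, then $|\ell(x_w)|\le1/8$ and player 0 rejects $w$. This includes $w=w^*$.
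- If its length is odd, then $|\ell(x_w)-1|\le1/8$ and player 1 rejects $w$.

Taking convex combinations, we get $\ell(x)+s/d\ge7/8$ on $P_0$ and $\ell(x)-s/d\le1/8$ on $P_1$.

Any $(x,s)\in C$ is within distance $\rho$ of some $(x_a,s_a)\in P_a$, for $a=0,1$. Thus

$$\frac{2s+2\rho}d\ge\frac{s_0+s_1}d\ge\frac34-\frac{16k\rho}\Delta\ge\frac12.$$

This gives $s\ge d/8$, so $h$ encodes $\theta$.

*Counting rounds.* Call a round *active* if it samples a client of type 0 or 1. The decision to hold a round precedes the sampling. The expected number of active rounds is therefore at most $\mathcal R\min\{1,2gS/N\}$.

Suppose that this is at most $r/10$. Abort the protocol if it needs more than $r$ active rounds. By Lemma 3 and Markov's inequality, it still determines $\theta$ with probability at least $0.8$.

The two players can simulate the aborted protocol with public randomness. In each active round, each player broadcasts the replies of its own sampled clients, using at most $N\beta$ bits. The behaviour of the server and of the type 2 clients is computable from the transcript. Lemma 4 bounds the success probability by $3/4$, a contradiction. Hence

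$$\mathcal R>\frac r{10}\max\Big\{1,\frac N{2gS}\Big\}.$$

The choice $g=\lfloor N/2\rfloor$ gives a bound of order $\sqrt{\chi_h}$. The choice $g=g_0$ gives a bound of order $\sqrt{N_0\chi_h}/S$. ∎

**Proof of Theorem 2, Case ii.**

*The instance.* Let $m=\lfloor\Delta^2/(2d^2)\rfloor$ and

$$P=[-d,d]^m\times\{0\}^{n-1-m}\times[0,2d]\subset\Delta\mathbb B.$$

Draw $\xi\in\{\pm1\}^m$ and $\theta\in\{0,1\}$ independently and uniformly. Define

$$\varphi(x)=\max\Big\{\frac{(1-\theta)d}2,\ \max_{j\le m}(d-\xi_jx_j)\Big\},\qquad u(z)=(\varphi(x)-s)_+.$$

Every subgradient of $u$ has Euclidean norm at most $\sqrt2$ and $\ell_1$-norm at most $2$.

The Moreau envelope $\tilde u(z)=\min_{z'}\{u(z')+2\|z-z'\|^2/d\}$ is convex, nonnegative and $(4/d)$-smooth, and it has the same zeros as $u$. The minimizer $z'$ satisfies $\nabla\tilde u(z)=4(z-z')/d\in\partial u(z')$. Hence

$$\|\nabla\tilde u(z)\|_1\le2,\qquad \|z-z'\|<d/2. \tag{10}$$

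Give every client the function

$$h=\gamma\tilde u+\tfrac{L_h}4\operatorname{dist}(\cdot,P)^2,\qquad \gamma=41\alpha d(3d)^{\kappa-2}.$$

It is $L_h$-smooth for small $c$. Its minimum is $0$, attained exactly on $C=\{z\in P:s\ge\varphi(x)\}$. Moreover, $\min_Cs=(1-\theta)d/2$.

*Sharpness.* Let $t=\operatorname{dist}(z,C)\le r_0$ and $z_P=\Pi_P[z]$. If $\|z-z_P\|\ge t/4$, then $h(z)\ge L_ht^2/64\ge\alpha t^\kappa$.

Otherwise, note that raising the last coordinate of $z_P$ by $u(z_P)\le2d$ gives a point of $C$. Hence $u(z_P)\ge3t/4$. This implies $t\le3d$ and $u(z)\ge t/3$. Now take any $z'$.

- If $\|z'-z\|\le t/9$, then $u(z')\ge t/6\ge t^2/(18d)$.
- If $\|z'-z\|>t/9$, then $2\|z'-z\|^2/d\ge t^2/(41d)$.

Thus $h(z)\ge\gamma t^2/(41d)\ge\alpha t^\kappa$, and $h$ encodes $\theta$.

*The oracle.* Let $p=4\gamma^2/\sigma_h^2$, which is at most $1$ for small $c$. Write $v=\nabla\tilde u(z)$. The oracle returns the exact gradient of the public term $\frac{L_h}4\operatorname{dist}(\cdot,P)^2$, plus a random *symbol*. For each coordinate $j$, the symbol equals $(2\gamma/p)\operatorname{sign}(v_j)e_j$ with probability $p|v_j|/2$. Otherwise it is $0$.

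By (10), the symbol is nonzero with probability at most $p$. Its mean is $\gamma v$, and its second moment is at most $\sigma_h^2$. It has at most $2(m+1)$ nonzero values.

Call a query a *hit* if $\xi_jx_j>0$ for all $j\le m$. If $z$ is not a hit, then $\max_j(d-\xi_jx_j')\ge d/2$ throughout $z+\frac d2\mathbb B$. So $u$ does not depend on $\theta$ on this ball. By (10), neither does $\nabla\tilde u(z)$. The runs with $\theta=0$ and $\theta=1$ can therefore be coupled to agree until the first hit.

*Counting queries.* Put $Y=m/p\asymp\nu_h$ and $T=\lfloor Y/(100\ln Y)\rfloor$. Suppose that $KS\,\mathcal R\le T/10$. List the inner queries by round, then by client, then by local order. Abort the protocol if it needs more than $T$ of them. It still determines $\theta$ with probability at least $0.8$.

Fix the client sampling and the protocol's own randomness. Each query is then a function of the earlier symbols. With probability at least $0.9$, at most $10pT$ symbols are nonzero. The number of such symbol sequences is at most

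$$\big(1+2(m+1)T\big)^{10pT}\le Y^{30pT}\le e^{0.3m}.$$

Each sequence produces at most $T$ queries, and each query is a hit for at most one $\xi$. Consequently,

$$\mathbb P[\text{some query is a hit}]\le0.1+Ye^{0.3m}2^{-m}\le0.2.$$

The last step uses $\ln\nu_h\le c\Delta^2/\delta^2$. By the coupling, the success probability is at most $0.6$, a contradiction. Hence $\mathcal R>T/(10KS)$. ∎

**Proof of Corollary 1.** For the one-sided upper bounds, take $\epsilon_f=\epsilon_h=\epsilon$ in Theorem 1. For the two-sided upper bounds, take $\epsilon_f=\epsilon/5$ and $\epsilon_h=\alpha(\epsilon/(5G))^\kappa$.

If $\mu=0$ or there is no sharpness, then $\Delta_h$ is of constant order. Otherwise $\Delta_h^2$ has order $\epsilon^{1/\kappa}$ in the one-sided case, and order $\epsilon$ in the two-sided case. The terms involving $h$ determine the order of (3), and they give Table 1.

Under sharpness, apply Theorem 2 with the same $\delta$. Then $\Delta$ and $\Delta_h$ agree up to a constant. The ratio $\Delta/\delta$ grows polynomially in $1/\epsilon$ and $\epsilon_h/\delta\to0$, so all hypotheses hold for small $\epsilon$. For $\kappa>2$, eventually $N_0=N$.

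Without sharpness, restrict to the subclass with $\kappa=2$, $r_0=D$ and $\alpha=\epsilon/\delta^2$, where $\delta=\min\{D,G/\mu\}/\ln^2(1/\epsilon)$. For small $\epsilon$, Theorem 2 applies with $N_0=N$, and $\Delta$ is within a logarithmic factor of a constant. This gives the one-sided lower bounds.

For the last row, fix a small $\epsilon$, and take $\delta=\epsilon/(5G)$, $\kappa=2$ and $r_0=D$. Letting $\alpha\to0$ in Case i gives $\chi_h\to\infty$. ∎

## 5 Concluding remarks

For convex and strongly convex outer losses, we have determined the optimal exponents of $\epsilon$ in the communication complexity of problem (1). Our algorithm spends its local budget only on averaging gradients. In the regimes where the bounds match, no other use of local computation can save more than logarithmic factors in the worst case.

The participation factor remains open when $\kappa=2$, $L_h/\alpha\ll N$ and $S\ll\sqrt N$. We have not optimized constants or logarithmic factors, and we have not treated the nonconvex outer losses also studied in [1].

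## 6 Appendix

### A Proof of Proposition 1

Write $\Phi_j=\Phi=\phi+\Psi$, with $\Psi=\frac m2\|\cdot\|^2$, and let $u$ minimize $\Phi$ on $B$. The choice of $T$ gives

$$a\le\tfrac12,\qquad \lambda\ge8La,\qquad \omega\le A,\qquad 1+\omega\ge A/2.$$

Consider one iteration. Let $\ell(\cdot)=\phi(x)+\langle\nabla\phi(x),\cdot-x\rangle$, $\mathcal D=\phi(w)-\ell(w)$ and $e=g-\nabla\phi(x)$.

*Variance.* Given the past, $e$ has mean zero, and its second moment is at most

$$\frac1{SN}\sum_i\|\nabla\phi_i(x)-v_i\|^2+\frac{\sigma^2}{KS}.$$

Smoothness and convexity of the $\phi_i$ give $\frac1N\sum_i\|\nabla\phi_i(x)-\nabla\phi_i(w)\|^2\le2L\mathcal D$. The renewal coins are independent of the oracle noise, so $\mathbb E\|v_i-\nabla\phi_i(w)\|^2\le\sigma^2/K$. Therefore

$$\mathbb E\|e\|^2\le\frac{4L}S\,\mathbb E\mathcal D+\frac{3\sigma^2}{KS}. \tag{11}$$

*One step.* We have $y^+=az^++bw+(1-a-b)y$. Smoothness of $\phi$ and convexity give

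$$\Phi(y^+)\le a\big(\ell(z^+)+\Psi(z^+)\big)+b\big(\Phi(w)-\mathcal D\big)+(1-a-b)\Phi(y)+\frac{La^2}2\|z^+-z\|^2.$$

The point $z^+$ minimizes $\langle g,\cdot\rangle+\Psi+\frac\lambda2\|\cdot-z\|^2$ on $B$. Hence

$$\ell(z^+)+\Psi(z^+)\le\Phi(u)+\langle e,u-z^+\rangle+\frac\lambda2\|u-z\|^2-\frac{\lambda+m}2\|u-z^+\|^2-\frac\lambda2\|z^+-z\|^2.$$

Combine the last two displays, using $La\le\lambda/2$, $\mathbb E\langle e,u-z\rangle=0$ and

$$\langle e,z-z^+\rangle-\tfrac\lambda4\|z^+-z\|^2\le\|e\|^2/\lambda.$$

By (11) and $4La/(\lambda S)\le b$, the terms containing $\mathcal D$ have a nonpositive sum.

Let $Y=\mathbb E\Phi(y)-\Phi(u)$, $W=\mathbb E\Phi(w)-\Phi(u)$ and $Z=\frac{a(\lambda+m)}2\mathbb E\|z-u\|^2$. We have shown that

$$Y^++Z^+\le(1-a-b)Y+bW+\frac T{T+1}Z+\frac{3a\sigma^2}{\lambda KS}.$$

*Contraction.* The renewal rule gives $W^+=(1-S/N)W+(S/N)Y$. So $\mathcal E=Y+\omega W+Z$ satisfies

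$$\mathcal E^+\le\Big(1-\frac a2\Big)Y+\Big(\omega-\frac a2\Big)W+\frac T{T+1}Z+\frac{3a\sigma^2}{\lambda KS}\le\Big(1-\frac1{2T}\Big)\mathcal E+\frac{3a\sigma^2}{\lambda KS}.$$

The second inequality uses $aT=A\ge\max\{1,\omega\}$.

Initially $\frac m2\|u\|^2\le\Phi(0)-\Phi(u)\le\Gamma$, so $\mathcal E\le4A\Gamma$. At termination,

$$\mathcal E\le\frac A8+\frac{6A\sigma^2}{TmKS}\le\frac A4.$$

By convexity, the expected gap of the output is at most $\mathcal E/(1+\omega)\le1/2$.

Each iteration uses at most $3+\ln N$ rounds in expectation, and there is one initial sweep. The bound on the number of rounds now follows from (6). ∎

### B Proof of Lemma 4

We use induction on $r$. For $r=0$ there is no communication and $\theta$ is uniform. For $r\ge1$ we may fix all coins, so that the protocol is deterministic.

Write the two inputs as $X=(I,(X_{ij}))$ and $Y=(J,(Y_{ij}))$, where $I=\pi_0(\emptyset)$ and $J=\pi_1(\emptyset)$. The pair $(X_{ij},Y_{ij})$ is the game with parameter $r-1$ that lies below the word $ij$. These games are independent. Let $m_0,m_1$ be the first messages, and put $Z=(I,J,m_0,m_1)$. Given $Z$, the inputs $X$ and $Y$ remain independent.

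The variable $X_{IJ}$ is uniform and independent of $(I,J)$. Given $J$, the message $m_1$ is independent of $X$. Writing $\mathsf I$ for mutual information in bits, we get

$$\mathsf I(X_{IJ};Z)=\frac1{M^2}\sum_{i,j}\mathsf I(X_{ij};m_0\mid I=i)\le\frac{\beta'}M.$$

The inequality holds because, for each $i$, the variables $X_{i1},\dots,X_{iM}$ are independent and $m_0$ has $\beta'$ bits. Symmetrically, $\mathsf I(Y_{IJ};Z)\le\beta'/M$. By conditional independence, Pinsker's inequality and Jensen's inequality, the law of $(X_{IJ},Y_{IJ})$ given $Z$ has expected total variation distance at most $\sqrt{\beta'/M}$ from uniform.

Fix a value of $Z$. It defines an $(r-1)$-round protocol for the smaller game. On input $X'$, player 0 privately samples $X$ conditionally on $Z$ and on $X_{IJ}=X'$, choosing arbitrarily if this event is null. Player 1 does the same. They then run the remaining rounds.

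When the inputs follow the law of $(X_{IJ},Y_{IJ})$ given $Z$, this protocol has exactly the conditional success probability of the original one. On uniform inputs, its success probability is at most $\frac12+(r-1)\sqrt{\beta'/M}$, by induction. Adding the total variation distance and averaging over $Z$ proves the lemma. ∎
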